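# Segment Pricing, Market Share and Customer Welfare under Discrete Mixed Multinomial Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single firm sells a line of substitutable products to customer segments, each of which chooses according to a multinomial logit (MNL) model. Under *segment pricing*, every segment receives its own optimal price list. We compare segment pricing with any locally optimal policy under a restriction that leaves the firm free to raise all prices by a common amount, such as a common price list, price zones, or a limit on price gaps.

Our main result holds for any numbers of products and segments and for arbitrary preference values and price sensitivities. Segment pricing weakly raises average customer utility (the mean logit inclusive value) whenever each segment's purchase probability under both policies is at most $\tau(\Gamma)$. Here $\Gamma$ is the ratio of the largest to the smallest price sensitivity within that segment, $\tau(\Gamma)=\frac12-\frac{(\Gamma-1)^2}{8\Gamma}$ for $\Gamma\le3$, and $\tau(\Gamma)=1/\Gamma$ for $\Gamma\ge3$. The threshold is sharp for every $\Gamma$.

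If all price sensitivities are equal, then at any purchase probabilities segment pricing weakly raises total surplus, and its market share is at least that of every stationary common price list. Both conclusions can fail when sensitivities differ across segments. Finally, among single-product models with a smooth log-concave purchase probability, a utility guarantee at low purchase probabilities forces a scaled logit form or its exponential limit. Probit admits no such guarantee.

Keywords: *Pricing, Mixed Multinomial Logit, Price Discrimination, Market Share, Consumer Welfare*

## 1 Introduction

A firm that has estimated a segment-level demand model must decide whether prices should depend on the segment. Li et al. (2019) formulate product-line pricing under discrete mixed multinomial logit (MMNL) demand with one price list for all customers, and they evaluate prices by both profit and market share. Allowing prices to vary by segment obviously raises profit. Its effects on market share and on customers are much less clear, because some prices rise, others fall, and customers move between products.

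Table 1 illustrates the issue with two products, two equally large segments A and B, zero costs and unit price sensitivities. The strong market is the example in Appendix A.3 of Li et al. (2019), with preference values $(6,5)$ in segment A and $(3,1)$ in segment B. In the weak market, all four values are lower by 4.5. The common prices solve the first-order conditions.

Table 1: Common Price List versus Segment Pricing.

| Market | Prices | Purchase probabilities (A, B) | Profit | Market share | Customer surplus |
|---|---|---|---|---|---|
| Strong | common: (4.011, 4.387) | 0.90, 0.28 | 2.417 | 0.593 | 1.326 |
| Strong | A: 4.942, B: 2.635 | 0.80, 0.62 | 2.788 | 0.709 | 1.283 |
| Weak | common: (1.836, 1.880) | 0.49, 0.04 | 0.489 | 0.265 | 0.358 |
| Weak | A: 1.909, B: 1.086 | 0.48, 0.08 | 0.497 | 0.277 | 0.364 |

In both markets, segment pricing raises market share and the sum of profit and customer surplus. In the weak market, customers gain as well. One might expect these signs to depend on the details of the instance. The common-price problem can have several local optima, its solution has no closed form, and its unequal markups already discriminate indirectly among segments.

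In this paper, we show that the signs follow general laws.

1. **Customer utility.** In the fully general MMNL model, segment pricing weakly raises average customer utility if purchase probabilities under both policies lie below an explicit and sharp threshold (Proposition 2). The threshold depends only on how sensitivities vary across products *within* a segment. Differences *between* segments are unrestricted.
2. **Total surplus.** If sensitivities vary only by segment, segment pricing weakly raises total surplus measured in utility units, at any purchase probabilities (Proposition 3). With a single sensitivity, this is proportional to ordinary total surplus.
3. **Market share.** With a single sensitivity, no stationary common price list has a larger market share than segment pricing (Proposition 4).

The first two results apply to every local optimum under every restriction that permits an across-the-board price increase. They rest on an exact identity for the change in utility that uses only one first-order condition, so the restricted problem never has to be solved. Propositions 5 and 6 show why the assumptions on sensitivities and the logit form are needed.

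Section 2 discusses earlier work. Section 3 states the results, Section 4 applies them, and Section 5 concludes. All proofs are in the appendix.

## 2 Prior Research

Under MNL demand, profit is concave in the purchase probabilities and the optimal prices follow from a scalar equation (Li and Huh 2011). Li et al. (2019) show that concavity and equal markups both fail under MMNL. Subsequent work develops approximation algorithms for a fixed number of segments (van de Geer and den Boer 2022, Pham and Mai 2026). Elmachtoub et al. (2021) and Gallego and Berbeglia (2021) bound the profit gained from personalized prices, the latter for multiple products and MMNL demand. These bounds do not sign the effect on sales or on customers.

In economics, the output and welfare effects of third-degree price discrimination have been studied since Pigou (1920) and Robinson (1933). Varian (1985) bounds the welfare change using convexity of indirect utility. Our identity starts from the same convexity argument and retains its remainder. Aguirre et al. (2010) give curvature conditions for a single product.

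The closest results are Cowan's, also for a single product. Cowan (2016) proves that discrimination raises output and welfare when valuations are logistic and differ only in their means. Cowan (2012) obtains a gain in consumer surplus for logit demand when pass-through exceeds one half, that is, when purchase probabilities are below one half. The signs in Propositions 2–4 for one product, one sensitivity and a uniform price are therefore due to him. We treat product lines with substitution and unequal markups, sensitivities that vary by product and segment, and general restrictions, and we determine the exact threshold in this setting.

Bergemann et al. (2015) characterize the outcomes of all segmentations when valuations can be learned exactly, and Haghpanah and Siegel (2022) study the multi-product version. Farboodi et al. (2025) allow residual uncertainty for a single product and characterize when every refinement of information is beneficial. They attach multipliers to the seller's first-order conditions, a device that we also use. Cohen et al. (2022) show that a mild limit on price gaps raises welfare under linear demand. In the field study of Dubé and Misra (2023), the verdict on personalized pricing depends on how customers are weighted.

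## 3 Analysis of Segment Pricing

There are $n$ products with marginal costs $c_i$, and $m$ segments with weights $w_k>0$ that sum to one. A *policy* $P=(p_{ik})$ specifies the price of product $i$ offered to segment $k$. Given preference values $a_{ik}\in\mathbb R$ and price sensitivities $b_{ik}>0$, the choice probabilities are

$$q_{ik}=q_{0k}\,e^{a_{ik}-b_{ik}p_{ik}},\qquad q_{0k}=\frac{1}{1+\sum_{j=1}^n e^{a_{jk}-b_{jk}p_{jk}}}.$$

Rival products at fixed prices can be included in the no-purchase option. For segment $k$, define the purchase probability, the profit and the expected utility by

$$s_k=1-q_{0k},\qquad r_k=\sum_i(p_{ik}-c_i)q_{ik},\qquad v_k=-\log q_{0k}.$$

Market share, total profit and average utility are $Q=\sum_kw_ks_k$, $\pi=\sum_kw_kr_k$ and $V=\sum_kw_kv_k$.

Up to an additive constant, $v_k$ is the expected maximum utility of a segment $k$ customer. If $b_{ik}=b_k$, then $v_k/b_k$ is the segment's surplus in money, so $V$ values each customer's dollar at that customer's marginal utility. If $b_{ik}=b$, then $V/b$ is ordinary consumer surplus. In all cases, $e^{-V}$ is the weighted geometric mean of the no-purchase probabilities.

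Differentiation gives

$$\frac{\partial r_k}{\partial p_{ik}}=q_{ik}\left[1-b_{ik}(p_{ik}-c_i-r_k)\right].\tag{1}$$

Let $g_k=\sum_i\partial r_k/\partial p_{ik}$. Then $G=\sum_kw_kg_k$ is the marginal profit from adding the same surcharge to every price.

**Definition 1.** A policy is *surcharge-proof* if $G\le0$.

Every stationary point of the common-price problem, in which $p_{ik}=p_i$, has $G=0$. More generally, consider any set of permitted policies that is closed under adding the same positive constant to all prices. Every local maximizer of profit on such a set is surcharge-proof. Examples include:

- price zones, in which groups of segments share a list;
- limits $|p_{ik}-p_{il}|\le\delta$ on price gaps;
- equal markups, price floors, and a prescribed order of product prices;
- prices that may depend only on a noisy, finitely valued signal of the segment (split each segment by the value of its signal).

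Price caps are not of this form, and in general neither are parity constraints on demand or surplus.

### 3.1 An Exact Identity

Let $\rho_k$ be the unique root of $\rho_k=\sum_i e^{a_{ik}-b_{ik}c_i-1-b_{ik}\rho_k}/b_{ik}$. *Segment pricing* is the policy $P^*$ with

$$p^*_{ik}=c_i+\frac1{b_{ik}}+\rho_k .$$

A star marks quantities evaluated at $P^*$. The optimality of $P^*$ is known (Li and Huh 2011). We need the exact loss from departing from it. Write $y_{ik}=b_{ik}(p_{ik}-p^*_{ik})$ and $\varphi(y)=e^y-1-y$.

**Lemma 1.** *For every policy,*

$$d_k:=\rho_k-r_k=\sum_i\frac{q_{ik}}{b_{ik}}\,\varphi(y_{ik}).$$

*In particular, $P^*$ uniquely maximizes profit and $r_k^*=\rho_k$.*

Let $D_k=\sum_{j=0}^nq_{jk}\log(q_{jk}/q^*_{jk})$ be the relative entropy between the segment's choices under the two policies. Let $B_k=\sum_ib_{ik}q_{ik}$ be the rate at which a surcharge lowers the segment's utility.

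**Proposition 1.** *For every policy, $v_k^*-v_k+g_k=D_k-B_kd_k$. Hence*

$$V^*-V=\sum_kw_k\,(D_k-B_kd_k)-G.\tag{2}$$

The first-order gains and losses of individual segments are all contained in $G$, which vanishes at a stationary common list and has a favorable sign at any surcharge-proof policy. What remains is a comparison within each segment, between the change in choices $D_k$ and the firm's gain $d_k$ converted to utility at the rate $B_k$.

### 3.2 Customer Utility and Total Surplus

Let $\bar s_k=\max\{s_k,s_k^*\}$, $\underline b_k=\min_ib_{ik}$ and $\Gamma_k=\max_ib_{ik}/\underline b_k$. Define

$$\tau(\Gamma)=\begin{cases}\dfrac12-\dfrac{(\Gamma-1)^2}{8\Gamma},&1\le\Gamma\le3,\\[2mm] \dfrac1\Gamma,&\Gamma\ge3.\end{cases}$$

The following proposition is our main result.

**Proposition 2.** *(i) Let $P$ be surcharge-proof, and suppose $\bar s_k\le\tau(\Gamma_k)$ for all $k$. Then*

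$$V^*-V\ \ge\ \sum_kw_k\left(1-\frac{\bar s_k}{\tau(\Gamma_k)}\right)\underline b_k\,d_k\ \ge\ 0 .$$

*(ii) For every $\Gamma\ge1$ and every $t>\tau(\Gamma)$, there is an instance with two segments, at most two products and $\Gamma_k\le\Gamma$ whose unique optimal common price list satisfies $\bar s_k<t$ for both $k$ and $V>V^*$. For $\Gamma=1$, all sensitivities can be taken equal.*

Below the threshold, therefore, none of the restrictions listed above improves on segment pricing for the average customer. Individual segments may still prefer a restriction. The threshold falls slowly at first: $\tau(1)=1/2$, $\tau(2)=7/16$ and $\tau(3)=1/3$.

When each segment has one price coefficient, we obtain bounds at all purchase probabilities. Let $W=V+\sum_kw_kb_kr_k$ denote total surplus in utility units.

**Proposition 3.** *Assume $b_{ik}=b_k$ and let $P$ be surcharge-proof. Then*

$$V^*-V\ge\sum_kw_k(1-s_k-\bar s_k)\,b_kd_k,\qquad W^*-W\ge\sum_kw_k(2-s_k-\bar s_k)\,b_kd_k .$$

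*Thus $W^*>W$ unless $P$ already maximizes profit in every segment. If $G=0$, then also $V^*-V\le\sum_kw_k(1-s_k)b_kd_k$.*

*These statements remain true if each segment follows a generalized extreme value (GEV) model with the no-purchase option in a nest of its own, such as the nested logit model.*

With a single sensitivity, the bound can be stated in terms of current purchase probabilities alone.

**Corollary 1.** *Assume $b_{ik}=b$. At any stationary common price list, with $s_{\max}=\max_ks_k$,*

$$(1-2s_{\max})(\pi^*-\pi)\ \le\ \frac{V^*-V}{b}\ \le\ \pi^*-\pi .$$

For example, if no segment currently buys with probability above 20%, customers gain between 60 cents and one dollar for each dollar that the firm gains from segment pricing.

### 3.3 Market Share and the Efficient Frontier

The result on market share uses surcharges that fall more heavily on low margins. Call a policy *strongly surcharge-proof* if

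$$\sum_{i,k}w_k\,f(p_{ik}-c_i)\,\frac{\partial r_k}{\partial p_{ik}}\le0\quad\text{for every nonincreasing } f\ge0.\tag{3}$$

Every stationary common list satisfies (3) with equality. Local optima under zones, noisy signals, gap limits or equal markups satisfy it too, because a small step in the direction $f(p_{ik}-c_i)$ does not widen the difference between any two margins.

**Proposition 4.** *Assume $b_{ik}=b$ and let $P$ be strongly surcharge-proof. Then*

$$Q^*-Q\ \ge\ \sum_kw_k\frac{(s_k^*-s_k)^2}{s_k^*},$$

*and $Q^*>Q$ unless $P=P^*$. Moreover, $b\pi\ge Q/(1-Q)$.*

Li et al. (2019) generate a profit–share frontier by maximizing $\pi+\gamma Q$ over common lists for different values of $\gamma$. This objective is profit with costs $c_i-\gamma$. Our comparisons therefore apply at every frontier point, provided that both policies and all profits are computed with these costs. The last inequality in Proposition 4 also bounds the shadow price of market share.

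**Corollary 2.** *Assume $b_{ik}=b$. At any common price list that is stationary for $\pi+\gamma Q$,*

$$\gamma\ \ge\ \frac{1}{b(1-Q)}-\frac{\pi}{Q},$$

*with equality under MNL demand.*

For given $b$, profit and market share, heterogeneity can only raise the marginal cost of additional share.

### 3.4 Role of the Assumptions

A single sensitivity is needed for the conclusions on market share and on surplus measured in money.

**Proposition 5.** *(i) Let there be one product and two segments with any sensitivities $b_1\ne b_2$. For suitable preference values, the unique optimal common price yields a larger market share, a larger money surplus $\sum_kw_kv_k/b_k$, and a larger sum of money surplus and profit than segment pricing.*

*(ii) Let there be two products and two segments, with $b_{ik}=b_i$ and any $b_1\neq b_2$. For suitable preference values, the unique optimal common list yields a larger market share than segment pricing.*

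The logit form is needed as well. Consider one product that segment $k$ buys with probability $F(a_k-b_kp)$, where $F$ is a smooth, log-concave distribution function on $\mathbb R$ with positive density. Expected utility is then $v_k=\int_{-\infty}^{a_k-b_kp}F(x)\,dx$.

**Proposition 6.** *Fix $t\in(0,1)$. Suppose that $V^*\ge V$ at the optimal common price in every two-segment instance with $\bar s_1,\bar s_2<t$. Then there are constants $\alpha\ge0$ and $\beta,\kappa>0$ such that*

$$F(x)=\frac1{\alpha+\beta e^{-x/\kappa}}\quad\text{whenever }F(x)<t .$$

*In particular, the probit model has no such guarantee for any $t$.*

This is consistent with the approximation theorem of McFadden and Train (2000). Replacing one probit segment by many logit segments can nearly preserve demand, but it changes what the firm is assumed to observe.

## 4 Application

**Restrictions on prices and data.** Suppose that customers differ in their preference values but share one sensitivity. By Propositions 3 and 4, no limit on price gaps, however mild, raises total surplus or market share above their levels under segment pricing. This contrasts with the linear case in Cohen et al. (2022).

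Next suppose that the firm prices on a finitely valued signal, and that no segment buys with probability above one half at any list it may be offered. Apply Corollary 1 and Proposition 4 to each value of the signal. Full knowledge of the segment is then weakly better in profit, market share and consumer surplus at once.

**Counterfactual studies.** Propositions 2–4 identify conclusions that are fixed by the model specification. A single-firm MMNL study with one price coefficient must find that full segment pricing weakly raises sales and total surplus relative to optimal common prices, whatever the data. With heterogeneous price coefficients and purchase probabilities below the threshold, it must find that average utility weakly rises. A study that intends to test these signs needs a specification that permits both answers.

**The Intel instance.** The sensitivities reported by Li et al. (2019, Table 3) give $\Gamma_k$ between 2.2 and 2.5 for six of the seven segments, with thresholds near 0.4. The remaining segment has $\Gamma_k\approx6.1$ and a threshold near 0.16. The reported purchase probabilities at current prices are all at least 0.65. Our sufficient conditions therefore do not cover this dominant seller, although identity (2) does. A firm with the same sensitivities and purchase probabilities of at most 0.16 under both policies would be covered.

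## 5 Conclusion

Optimal common prices under MMNL demand are hard to characterize, yet their performance relative to segment pricing can be signed without computing them. Segment pricing weakly raises average utility below the sharp purchase-probability threshold $\tau(\Gamma)$, regardless of how much the segments differ. With a single price sensitivity, it also weakly raises total surplus and market share at all purchase probabilities.

The analysis assumes utility that is linear in price, constant marginal costs and fixed rival prices. It does not cover price caps or competitive responses, and it concerns the average customer rather than each segment.

## References

Aguirre, I., S. Cowan, and J. Vickers. 2010. Monopoly price discrimination and demand curvature. *American Economic Review* 100 (4): 1601–1615.

Bergemann, D., B. Brooks, and S. Morris. 2015. The limits of price discrimination. *American Economic Review* 105 (3): 921–957.

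Cohen, M. C., A. N. Elmachtoub, and X. Lei. 2022. Price discrimination with fairness constraints. *Management Science* 68 (12): 8536–8552.

Cowan, S. 2012. Third-degree price discrimination and consumer surplus. *Journal of Industrial Economics* 60 (2): 333–345.

Cowan, S. 2016. Welfare-increasing third-degree price discrimination. *RAND Journal of Economics* 47 (2): 326–340.

Dubé, J.-P., and S. Misra. 2023. Personalized pricing and consumer welfare. *Journal of Political Economy* 131 (1): 131–189.

Elmachtoub, A. N., V. Gupta, and M. L. Hamilton. 2021. The value of personalized pricing. *Management Science* 67 (10): 6055–6070.

Farboodi, M., N. Haghpanah, and A. Shourideh. 2025. Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641.

Gallego, G., and G. Berbeglia. 2021. Bounds and heuristics for multi-product personalized pricing. arXiv:2102.03038.

Haghpanah, N., and R. Siegel. 2022. The limits of multiproduct price discrimination. *American Economic Review: Insights* 4 (4): 443–458.

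Li, H., and W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing and Service Operations Management* 13 (4): 549–563.

Li, H., S. Webster, N. Mason, and K. Kempf. 2019. Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing and Service Operations Management* 21 (1): 14–28.

McFadden, D. 1978. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 75–96. Amsterdam: North-Holland.

McFadden, D., and K. Train. 2000. Mixed MNL models for discrete response. *Journal of Applied Econometrics* 15 (5): 447–470.

Pham, H. G., and T. Mai. 2026. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Pigou, A. C. 1920. *The economics of welfare.* London: Macmillan.

Robinson, J. 1933. *The economics of imperfect competition.* London: Macmillan.

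van de Geer, R., and A. V. den Boer. 2022. Price optimization under the finite-mixture logit model. *Management Science* 68 (10): 7480–7496.

Varian, H. R. 1985. Price discrimination and social welfare. *American Economic Review* 75 (4): 870–875.

## A Appendix

We drop the index $k$ when working within one segment. Let $\ell(x)=x-1-\log x$, so that $\varphi(y)=\ell(e^y)$. Since $\ell''(x)=1/x^2$, we have $2\ell(x)\ge(x-1)^2$ for $x\le1$ and $2\ell(x)\le(x-1)^2$ for $x\ge1$.

### A.1 Proof of Lemma 1 and Proposition 1

*Proof.* Since $q_ie^{y_i}=q_0e^{a_i-b_ip_i^*}$, the equation defining $\rho$ gives $\sum_iq_ie^{y_i}/b_i=q_0\rho$. Also $p_i-c_i=\rho+(1+y_i)/b_i$. Therefore

$$\rho-r=q_0\rho-\sum_i\frac{q_i(1+y_i)}{b_i}=\sum_i\frac{q_i}{b_i}\varphi(y_i).$$

As $\varphi(y)>0$ for $y\neq0$, Lemma 1 follows.

Substituting the same expression for $p_i-c_i$ into (1) and summing gives $g=-\sum_iq_iy_i-Bd$. Set $y_0=0$ and $N=\sum_{j=0}^nq_je^{y_j}$. Then $q_j^*=q_je^{y_j}/N$ for all $j$, so

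$$v^*-v=\log N,\qquad D=\log N-\sum_iq_iy_i .$$

Hence $v^*-v+g=D-Bd$. Averaging over segments gives (2). □

We record some notation for the next two proofs. Assume $\mathbf y\ne\mathbf 0$, since otherwise $D=d=0$. Let

$$\sigma_i=\frac{q_i}{s},\qquad E=\sum_i\sigma_i\varphi(y_i),\qquad \nu_i=\frac{\sigma_i\varphi(y_i)}{E},\qquad \eta=\sum_i\sigma_ie^{y_i}-1 .$$

Both $\boldsymbol\sigma$ and $\boldsymbol\nu$ are probability vectors, and

$$N=1+s\eta=\frac{1-s}{1-s^*},\qquad D=sE-\ell(N),\qquad Bd=s^2E\Big(\sum_i\sigma_ib_i\Big)\Big(\sum_i\frac{\nu_i}{b_i}\Big).\tag{4}$$

### A.2 Proof of Proposition 2(i)

Let $A=\sum_i\sqrt{\sigma_i\nu_i}$. We first bound $\ell(N)$ in terms of $A$.

**Lemma 2.** *If $s^*\le1/2$, then $\ell(N)\le sE\,[\,sA^2+2(s^*-s)^+]$.*

*Proof.* Note that $\sum_i\sigma_i\sqrt{\varphi(y_i)}=A\sqrt E$.

Suppose first that $\eta\le0$, so $N\le1$. Let $\psi(x)=\sqrt{\ell(\min\{x,1\})}$. On $(0,1)$, convexity of $\psi$ is equivalent to $2\ell\ell''\ge(\ell')^2$, that is, to $2\ell(x)\ge(x-1)^2$, which holds. Since $\psi$ decreases to zero at $1$ and is zero thereafter, it is convex on $(0,\infty)$. Jensen's inequality gives

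$$\sqrt{\ell(N)}=\psi\Big(\sum_{j=0}^nq_je^{y_j}\Big)\le\sum_{i=1}^nq_i\sqrt{\varphi(y_i)}=sA\sqrt E ,$$

which proves the claim in this case.

Now suppose that $\eta>0$. Every real $y$ satisfies $y\le\sqrt{2\varphi(y)}$, so

$$\eta-E=\sum_i\sigma_iy_i\le A\sqrt{2E}.$$

This implies $\eta^2\le2E(A^2+\eta)$, by squaring if $\eta\ge E$ and trivially if $\eta<E$. Hence

$$\ell(N)\le\tfrac12s^2\eta^2\le sE\,(sA^2+s\eta).$$

Finally, $s\eta=(s^*-s)/(1-s^*)\le2(s^*-s)$. □

**Lemma 3.** *For probability vectors $\boldsymbol\sigma,\boldsymbol\nu$ and positive $b_i$ with $\max_ib_i/\min_ib_i\le\Gamma$,*

$$\Phi:=\Big(\sum_i\sqrt{\sigma_i\nu_i}\Big)^2+\Big(\sum_i\sigma_ib_i\Big)\Big(\sum_i\frac{\nu_i}{b_i}\Big)\le\frac1{\tau(\Gamma)} .$$

*Equality is attained with $n=2$.*

*Proof.* Scale so that $b_i\in[1,\Gamma]$. The function $\Phi$ is convex in each $b_i$ separately, so we may assume $b_i\in\{1,\Gamma\}$. Choose $\alpha,\beta\in[0,\pi/2]$ such that $\boldsymbol\sigma$ puts mass $\cos^2\alpha$ on the products with $b_i=\Gamma$, and $\boldsymbol\nu$ puts mass $\cos^2\beta$ on the others.

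The Cauchy–Schwarz inequality within each group gives $\sum_i\sqrt{\sigma_i\nu_i}\le\sin(\alpha+\beta)$. The second term of $\Phi$ equals

$$\frac{[\Gamma+1+(\Gamma-1)\cos2\alpha]\,[\Gamma+1+(\Gamma-1)\cos2\beta]}{4\Gamma}.$$

Let $C=|\cos(\alpha+\beta)|$. Then $\frac12(\cos2\alpha+\cos2\beta)=\cos(\alpha+\beta)\cos(\alpha-\beta)\le C$. By the arithmetic–geometric mean inequality,

$$\Phi\le J(C):=1-C^2+\frac{[\Gamma+1+(\Gamma-1)C]^2}{4\Gamma}.$$

For any $C\in[0,1]$, equality holds with two products, $\alpha=\beta$ and $\cos2\alpha=C$.

The derivative

$$J'(C)=\frac{\Gamma^2-1-(6\Gamma-\Gamma^2-1)C}{2\Gamma}$$

is affine, with $J'(0)\ge0$ and $J'(1)=\Gamma-3$. For $\Gamma\ge3$, the maximum over $[0,1]$ is therefore $J(1)=\Gamma$. For $\Gamma\le3$, it is attained at $C=(\Gamma^2-1)/(6\Gamma-\Gamma^2-1)$ and equals $8\Gamma/(6\Gamma-\Gamma^2-1)$. In both cases the maximum is $1/\tau(\Gamma)$. □

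*Proof of Proposition 2(i).* Write $\tau=\tau(\Gamma_k)$, so that $s^*\le\tau\le1/2$. By (4) and Lemmas 2 and 3,

$$\frac{D-Bd}{sE}\ \ge\ 1-s\Phi-2(s^*-s)^+\ \ge\ 1-\frac{s+(s^*-s)^+}{\tau}=1-\frac{\bar s}{\tau}\ \ge\ 0 .$$

Lemma 1 gives $sE=\sum_iq_i\varphi(y_i)\ge\underline b\,d$. Substituting into (2) and using $G\le0$ completes the proof. □

### A.3 Proof of Proposition 3

*Proof.* It suffices to show that, in each segment,

$$(1-s-\bar s)\,bd\ \le\ v^*-v+g\ \le\ (1-s)\,bd.\tag{5}$$

All claims then follow by averaging.

Under MNL, $bd=sE$ and $B=sb$. By Proposition 1 and (4), the middle expression equals $(1-s)bd-\ell(N)$, which gives the upper bound. For the lower bound, write

$$\ell(1+s\eta)=s\int_0^\eta\frac{s(1+u)}{1+su}\cdot\frac{u}{1+u}\,du .$$

The first factor in the integrand moves monotonically from $s$ at $u=0$ to $s^*$ at $u=\eta$. For either sign of $\eta$, it follows that $\ell(N)\le s\bar s\,\ell(1+\eta)$. Convexity of $\ell$ gives $\ell(1+\eta)\le E$. Thus $\ell(N)\le\bar s\,bd$, which proves (5).

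In a GEV segment, $v=\log(1+H)$, where $H=H(e^{a_1-bp_1},\dots,e^{a_n-bp_n})$ is homogeneous of degree one. The purchase probability is $s=H/(1+H)$, and the conditional shares $\sigma_i=q_i/s$ form the gradient of $\log H$ with respect to the utilities $a_i-bp_i$. Up to a constant, $\log H$ is an expected maximum of these utilities plus noise (McFadden 1978), so it is convex in them. A surcharge leaves $\boldsymbol\sigma$ unchanged, so $g=s-(1-s)br$.

Let $\tilde{\mathbf p}$ be the price vector with equal margins and the same value of $H$ as $\mathbf p$. Convexity gives $0\ge b\sum_i\sigma_i(p_i-\tilde p_i)$, and hence

$$\delta:=r(\tilde{\mathbf p})-r(\mathbf p)=s\sum_i\sigma_i(\tilde p_i-p_i)\ge0 .$$

So equal margins are optimal. On equal-margin vectors the model is a one-product MNL model, and (5) therefore holds at $\tilde{\mathbf p}$. Moving from $\tilde{\mathbf p}$ to $\mathbf p$ leaves $s$ and $v$ unchanged, adds $\delta$ to $d$, and adds $(1-s)b\delta$ to $g$. Thus (5) holds at $\mathbf p$. □

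### A.4 Proof of Proposition 4 and Corollaries 1 and 2

*Proof of Proposition 4.* Let $\mu_{ik}=b(p_{ik}-c_i)$ and $R_k=br_k=\sum_i\mu_{ik}q_{ik}$. By (1), $\partial r_k/\partial p_{ik}=q_{ik}(1+R_k-\mu_{ik})$.

We first show that all margins are positive. Suppose that the smallest one, $\mu_{\min}$, is nonpositive. Then $R_k\ge s_k\mu_{\min}\ge\mu_{\min}$ for every $k$, so the derivative is positive wherever $\mu_{ik}=\mu_{\min}$. This contradicts (3) when $f$ is the indicator of margins at or below the minimum.

We may therefore use the weights $1/\mu_{ik}$ in (3). Together with the Cauchy–Schwarz inequality, this gives

$$Q\ \ge\ \sum_kw_k(1+R_k)\sum_i\frac{q_{ik}}{\mu_{ik}}\ \ge\ \sum_kw_k\frac{s_k^2}{\theta_k},\qquad\text{where }\theta_k=\frac{R_k}{1+R_k}.\tag{6}$$

The equation for $\rho_k$ gives $s_k^*=b\rho_k/(1+b\rho_k)$. Hence $\theta_k\le s_k^*$, with strict inequality for some $k$ if $P\ne P^*$. By (6),

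$$\sum_kw_k\frac{(s_k^*-s_k)^2}{s_k^*}=Q^*-2Q+\sum_kw_k\frac{s_k^2}{s_k^*}\le Q^*-Q,$$

and the inequality is strict if $P\neq P^*$.

A second application of the Cauchy–Schwarz inequality to (6) gives $Q\ge Q^2/\sum_kw_k\theta_k$. By concavity, $Q\le\sum_kw_k\theta_k\le b\pi/(1+b\pi)$, which is the last claim. □

*Proof of Corollary 1.* Let $X=s_{\max}/(1-s_{\max})$. The margins are positive, as shown above. By stationarity, each $\mu_i-1$ is a weighted average of the $R_k$. Thus $\mu_{\max}\le1+s_{\max}\mu_{\max}$, that is, $\mu_{\max}\le1+X$. Consequently,

$$b\rho_ke^{b\rho_k}=\sum_ie^{a_{ik}-bc_i-1}=\sum_i\frac{q_{ik}}{q_{0k}}e^{\mu_i-1}\le Xe^X .$$

So $b\rho_k\le X$ and $s_k^*\le s_{\max}$. Now apply Proposition 3 with $G=0$. □

*Proof of Corollary 2.* Proposition 4 with costs $c_i-\gamma$ gives $b(\pi+\gamma Q)\ge Q/(1-Q)$. With one segment, stationarity gives $\mu_i=1+R$ for all $i$ under these costs. Then $R=Q(1+R)$, which is the case of equality. □

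### A.5 A Perturbation Lemma

The remaining proofs use two equally weighted segments whose parameters depend smoothly on a scalar $\varepsilon$.

**Lemma 4.** *Let each $r_k$ be an MNL profit function, or a smooth quasiconcave function of a single price. Suppose that at $\varepsilon=0$ both are uniquely maximized at $\mathbf p^0$, with Hessians $-\mathrm{diag}(h_{1k},\dots,h_{nk})$ and $h_{ik}>0$. Then for small $\varepsilon$ the optimal common list $\mathbf p(\varepsilon)$ is unique and smooth in $\varepsilon$, with $\mathbf p(0)=\mathbf p^0$.*

*Suppose further that the segment optima are $\mathbf p^{1*}=\mathbf p^0+\varepsilon\mathbf 1$ and $\mathbf p^{2*}=\mathbf p^0$. Let $f_k$ be smooth functions of prices and $\varepsilon$ with $\partial f_k/\partial p_i=-\kappa_kh_{ik}$ at $(\mathbf p^0,0)$. Then*

$$\sum_{k=1}^2\left[f_k(\mathbf p^{k*})-f_k(\mathbf p(\varepsilon))\right]=\varepsilon\,(\kappa_2-\kappa_1)\sum_i\frac{h_{i1}h_{i2}}{h_{i1}+h_{i2}}+o(\varepsilon).\tag{7}$$

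*Proof.* Take a closed ball around $\mathbf p^0$ on which both Hessians are negative definite for small $\varepsilon$. By continuity, $r_k<r_k(\mathbf p^0)$ on its boundary for small $\varepsilon$.

Any $\mathbf p$ outside the ball is joined to $\mathbf p^0$ by a path along which $r_k$ is quasiconcave. Under MNL, take the straight line in purchase probabilities, along which profit is concave (Li and Huh 2011). The path crosses the boundary, so $r_k(\mathbf p)<r_k(\mathbf p^0)$ for both $k$.

The common optimum thus lies in the interior of the ball. It is unique by strict concavity and smooth by the implicit function theorem. Under the further assumption, differentiating the first-order conditions gives $p_i'(0)=h_{i1}/(h_{i1}+h_{i2})$. A first-order expansion then gives (7). □

By Lemma 1, an MNL segment has $h_{ik}=b_{ik}q_{ik}$.

It is convenient to specify an MNL segment by positive vectors $\mathbf b$ and $\mathbf x$, setting

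$$\rho=\sum_i\frac{x_i}{b_i},\qquad p_i^*=c_i+\frac1{b_i}+\rho,\qquad a_i=\log x_i+b_ip_i^* .$$

Then $\rho$ solves its defining equation, $\mathbf p^*$ is the segment optimum, and $q_i^*/q_0^*=x_i$.

### A.6 Proof of Proposition 2(ii)

*Proof.* Fix $s$ with $\tau(\Gamma)<s<\min\{t,1\}$. Suppose first that $\Gamma>1$. By Lemma 3 and continuity, there are strictly positive probability vectors $\boldsymbol\sigma,\boldsymbol\nu\in\mathbb R^2$ and sensitivities $\mathbf b$ with ratio strictly below $\Gamma$ such that $s\Phi>1$. Let $z_i=\sqrt{\nu_i/\sigma_i}$, and define a family of segments by

$$b_i(\varepsilon)=\frac{b_i}{1+\varepsilon z_i},\qquad x_i(\varepsilon)=\frac{s\sigma_i}{(1-s)(1+\varepsilon z_i)} .$$

Here $\rho$ does not depend on $\varepsilon$, so $p_i^*(\varepsilon)=p_i^0+\varepsilon z_i/b_i$.

If $\Gamma=1$, take instead $n=1$, $b=1$ and $x(\varepsilon)=s/(1-s)+\varepsilon$. The same formula for $p^*$ holds with $z=1$, and $s\Phi=2s>1$.

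Let the two segments have parameters $\varepsilon$ and $-\varepsilon$. By Lemma 4, the optimal common list is unique and smooth. By symmetry it is even in $\varepsilon$, so $\mathbf p(\varepsilon)=\mathbf p^0+O(\varepsilon^2)$. In the two segments, therefore, $\mathbf y=\mp\varepsilon\mathbf z+O(\varepsilon^2)$ and $q_i\to s\sigma_i$. Expanding to second order,

$$D-Bd=\tfrac12\Big[\sum_iq_iy_i^2-\Big(\sum_iq_iy_i\Big)^2-B\sum_i\frac{q_iy_i^2}{b_i}\Big]+o(\varepsilon^2)=\frac{s\varepsilon^2}{2}(1-s\Phi)+o(\varepsilon^2).$$

Since $G=0$, identity (2) gives $V^*<V$ for small $\varepsilon\ne0$. For such $\varepsilon$, we also have $\Gamma_k\le\Gamma$ and $\bar s_k<t$. □

### A.7 Proof of Proposition 5

*Proof.* We have $\partial s_k/\partial p_i=-q_{0k}h_{ik}$ and $\partial v_k/\partial p_i=-h_{ik}$.

(i) Choose a margin $M>\max_k1/b_k$, and let $x_1=b_1(M+\varepsilon)-1$ and $x_2=b_2M-1$. The optimal margins of the two segments are $M+\varepsilon$ and $M$. In (7), market share has $\kappa_k=q_{0k}=1/(b_kM)$. Money surplus has $\kappa_k=1/b_k$. So does money surplus plus profit, because the gradient of $r_k$ vanishes at $p^0$. The three differences $\kappa_2-\kappa_1$ are nonzero and have the same sign. A small $\varepsilon$ of the opposite sign makes all three changes negative.

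(ii) Choose distinct positive vectors $\mathbf x^1$ and $\mathbf x^2$ with the same value of $x_1/b_1+x_2/b_2$. The two segments then have the same optimal prices. Since $b_1\ne b_2$, their sums $x_1+x_2$ differ, so $q_{01}\ne q_{02}$. Scale $\mathbf x^1$ so that $\rho_1$ changes by $\varepsilon$. Applying (7) with $\kappa_k=q_{0k}$ and the appropriate sign of $\varepsilon$ gives $Q^*<Q$. □

### A.8 Proof of Proposition 6

*Proof.* Let $\lambda=F/F'$, which is positive and nondecreasing by log-concavity. With $x=a-bp$,

$$r'(p)=F'(x)\left[\lambda(x)-b(p-c)\right].$$

The bracket is strictly decreasing in $p$. Hence $r$ is quasiconcave with a unique maximizer, at which $-r''=h:=bF'(x)(1+\lambda'(x))>0$. At that point,

$$\frac{\partial v}{\partial p}=-bF(x)=-\kappa(x)\,h,\qquad\text{where }\kappa(x)=\frac{\lambda(x)}{1+\lambda'(x)}.$$

Take any $x_1,x_2$ with $F(x_k)<t$. Set $M_1=1+\varepsilon$, $M_2=1$, $b_k=\lambda(x_k)/M_k$ and $a_k=x_k+b_k(c+M_k)$. Segment $k$ then has optimal margin $M_k$, and $\bar s_k<t$ for small $\varepsilon$. By (7), the inequality $V^*\ge V$ for both signs of $\varepsilon$ forces $\kappa(x_1)=\kappa(x_2)$.

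Thus $\kappa$ is a positive constant on the interval $\{F<t\}$, and $\lambda'=\lambda/\kappa-1$ there. The solutions are $\lambda=\kappa+Ke^{x/\kappa}$, with $K\ge0$ because $\lambda$ is nondecreasing. Integrating $(\log F)'=1/\lambda$ gives $F=L/(K+\kappa e^{-x/\kappa})$ for some $L>0$, which is the stated form. This form has an exponential left tail, and the normal distribution does not. □
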